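# How Much Can Be Learned From Mixup Examples Alone?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup replaces training examples by random convex combinations of their inputs and labels. It has also been proposed as an encoding, in which only the mixed examples are released. Training on them directly can give the wrong classifier, and no distribution-free guarantee has been available for any other way of using them. We settle this learnability question for linear classifiers. Suppose each mixed example combines $k$ clean ones with Dirichlet$(\alpha,\dots,\alpha)$ weights. We prove that halfspaces in $\mathbb R^d$ are agnostically learnable for every $k$ and $\alpha$, with no assumption on the data. When $k\alpha\le1$, the minimax excess risk from $n$ mixed examples is $(d/n)^{1/k}$ up to logarithmic factors. When $k\alpha>1$, it is polynomially larger in $n$. Pairwise Mixup therefore preserves the clean-data rate, up to logarithms, exactly when $\alpha\le1/2$. Distribution-free learning becomes impossible if one uses midpoints, or if halfspaces are replaced by intersections of two halfspaces.

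## 1 Introduction

Mixup was proposed by Zhang et al. (2018) as a regularizer. The same operation underlies several schemes for sharing data without releasing individual records (Lee et al., 2019; Huang et al., 2020; Yoon et al., 2021). In such a scheme the recipient sees mixed examples but must predict on clean ones. We ask what the recipient can learn. Two existing approaches bear on this question.

*Training on mixed examples.* The usual approach is to minimize the loss on the mixed data. A mixed point can land where clean points carry a different label (Guo et al., 2019), and on some datasets the minimizer misclassifies the clean points (Chidambaram et al., 2022). These results leave open whether the fault lies with the training objective, or whether mixing has destroyed the necessary information.

*Undoing the mixing.* One can instead try to recover the clean distribution. For averages with equal weights this means estimating a convolution root (Linton & Whang, 2002; Meister, 2007). The guarantees for that problem require conditions on the unknown characteristic function. Some condition is necessary, because different distributions can have the same convolution square (Feller, 1971).

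**Our contributions.** We show that the random weights of Mixup remove the need for such conditions. Zhang et al. (2021) read a mixing weight as the probability of a random index, exchange the two by Beta–Bernoulli conjugacy, and expand the loss to second order. For one family of test functions a similar expansion can be summed to all orders, and Mixup then becomes a $k$-th power. Our main technical result is that this power can be inverted stably, uniformly over all distributions.

For pairwise Mixup we obtain the following bounds on the minimax excess risk over halfspaces, omitting constants and logarithms.

| Weights | Lower bound | Upper bound |
|---|---|---|
| Beta$(\alpha,\alpha)$, $\alpha\le 1/2$ | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| $1/2<\alpha<1$ | $n^{-(1+\alpha)/(1+4\alpha)}$ | $(d/n)^{\alpha/(4\alpha-1)}$ |
| $\alpha=1$ | $n^{-2/5}$ | $(d/n)^{1/7}$ |
| $\alpha>1$ | $n^{-2/5}$ | $o(1)$ as $n/d\to\infty$ |
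| midpoint | a positive constant | not learnable |

The first row contains the range $\alpha\in[0.1,0.4]$ that Zhang et al. (2018) report for ImageNet. For $\alpha<1/2$ the rate is attained by minimizing an explicit corrected risk. For every $\alpha$ we also construct a universally Bayes-consistent rule. We do not determine the exact exponent above the threshold.

**Outline of the paper.** Section 2 defines the model. Section 3 states the inversion theorem, the learning guarantees and the lower bounds. Section 4 discusses what remains open. All proofs are in the Appendix.

### 1.1 Related work

Most theory of Mixup studies the minimizer of the Mixup loss. Zhang et al. (2021) and Carratino et al. (2022) describe its regularization effect. Chidambaram et al. (2022) give geometric conditions under which it fits the clean data, and Oh & Yun (2023) prove that it finds the optimal boundary for two symmetric Gaussian classes. We allow any learner and any distribution.

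Work on Mixup as an encoding has concentrated on privacy and reconstruction attacks (Huang et al., 2020; Carlini et al., 2021; Chen et al., 2021). We study only the statistical value of plain Mixup, without added noise or sign masks, and make no privacy claim. Learning from label proportions (e.g., Busa-Fekete et al., 2023) also averages labels, but there the individual inputs remain visible.

We know of no earlier distribution-free agnostic guarantee for classification from mixed inputs and labels.

## 2 Preliminaries

**Notations.** Let $P$ be a distribution on $\mathbb R^d\times\{0,1\}$, and let $R_P(h)=P(h(x)\ne y)$. The class of halfspaces $x\mapsto \mathbf 1\{w^\top x>t\}$ is denoted $\mathcal H_d$. We write
$$\|P-Q\|_{\mathcal H}=\sup_{H,\,b}|P(H\times\{b\})-Q(H\times\{b\})|,$$
where $H$ ranges over open and closed halfspaces and $b\in\{0,1\}$. A sub-probability is a nonnegative measure of mass at most one. Complex powers use the principal branch. Constants $c,C>0$ may change between appearances and depend only on $k$ and $\alpha$.

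**Mixup.** Fix $k\ge2$ and $\alpha>0$. A mixed example is
$$(\tilde x,\tilde y)=\sum_{j=1}^k\lambda_j(x_j,y_j),$$
where the sources $(x_j,y_j)$ are independent draws from $P$, and $\lambda\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ is independent of them. Standard Mixup is the case $k=2$. For a sub-probability $\mu$, let $M\mu$ be the image of $\mu^{\otimes k}$ and the Dirichlet law under this operation. Its mass is the $k$-th power of the mass of $\mu$.

The learner receives $n$ independent draws from $MP$ and may output any classifier $\hat h$. The minimax excess risk for a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\inf_{\hat h}\sup_P\Big[\mathbb E R_P(\hat h)-\inf_{h\in\mathcal F}R_P(h)\Big].$$
The supremum is over all distributions. Throughout, $n\ge d$. With clean examples, the corresponding quantity for $\mathcal H_d$ is of order $\sqrt{d/n}$.

Our upper bounds use the exponent
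$$p=\begin{cases}\max\{k,\;2k-1/\alpha\},&k\alpha<2,\\ 2k^2-k/2,&k\alpha=2.\end{cases}$$
In particular, $p=k$ when $k\alpha\le1$.

## 3 Main Results

We begin with a one-dimensional description of Mixup. The learning guarantees of Section 3.2 follow by applying it to every projection of the data. Section 3.3 gives the lower bounds.

### 3.1 Inverting Mixup

For $\gamma>0$ and a sub-probability $\mu$ on $\mathbb R$, define
$$K_\gamma(\xi)=(1+\mathrm i\xi)^{-\gamma},\qquad S_\gamma[\mu](u)=\int K_\gamma(xe^{-u})\,d\mu(x),\qquad u\in\mathbb R.$$

**Lemma 3.1.** *For every sub-probability $\mu$ on $\mathbb R$,*
$$S_{k\alpha}[M\mu]=S_\alpha[\mu]^k,\tag{1}$$
$$\int\operatorname{sgn}(x)\,d\mu(x)=-\frac2\pi\int_{\mathbb R}\operatorname{Im}S_\alpha[\mu](u)\,du.\tag{2}$$

The lemma suggests taking a $k$-th root and integrating. However, the root is unstable near zero, and the integral runs over infinitely many scales. The mass of $\mu$ can be spread over arbitrarily many of these scales, so a small error at each one does not suffice.

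Call sub-probabilities $\nu_1,\nu_2$ on $\mathbb R$ *$\delta$-close* if $|\sqrt{\nu_1(I)}-\sqrt{\nu_2(I)}|\le\delta$ for every interval $I$, including single points and unbounded intervals.

**Theorem 3.1.** *For every $k$ and $\alpha$ there is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds. If $\mu_1,\mu_2$ are sub-probabilities on $\mathbb R$ and $M\mu_1,M\mu_2$ are $\delta$-close, then*
$$|\mu_1(H)-\mu_2(H)|\le\omega(\delta)\quad\text{for every half-line }H.$$
*If $k\alpha\le2$, then $\omega(\delta)\le C\delta^{2/p}\log(e/\delta)$ for $0<\delta\le1$.*

**Comparison with related work.** The identities in Lemma 3.1 are classical. Versions of (1) appear in the theory of Dirichlet averages (Carlson, 1977; Van Assche, 1987; Cifarelli & Regazzini, 1990), and they imply that $M\mu$ determines $\mu$. Equation (2) is the formula of Gil-Pelaez (1951) after multiplication by a Gamma variable. We derive (1) by iterating the conjugacy step of Zhang et al. (2021). The new statement is Theorem 3.1, which needs no density, moment or scale condition.

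**Origin of the threshold.** The real part of $K_{k\alpha}$ is nonnegative everywhere exactly when $k\alpha\le1$. In that case (1) bounds the mixed mass near a point by the $k$-th power of the signal there, so the sampling noise is small wherever the root is unstable. When $k\alpha>1$, mixtures of distant points can cover up a small cluster.

### 3.2 Mixup and learnability

**Theorem 3.2.** *For every $k$ and $\alpha$, $\mathcal R_n(\mathcal H_d)\to0$ as $n/d\to\infty$. If $k\alpha\le2$, then*
$$\mathcal R_n(\mathcal H_d)\le C\Big(\frac dn\Big)^{1/p}\log^{3/2}\Big(\frac{en}{d}\Big).$$

The learner in this theorem fits a clean distribution by minimum distance. Below the threshold there is a direct formula. For $b\in\{0,1\}$ and a pair $(w,t)$, put
$$\hat m_b(\tau)=\frac1n\sum_{\ell:\,\tilde y_\ell=b}\big(1+\mathrm i\tau(w^\top\tilde x_\ell-t)\big)^{-k\alpha},$$
$$\hat R(w,t)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big[\hat m_1(\tau)^{1/k}-\hat m_0(\tau)^{1/k}\big]\frac{d\tau}{\tau}.$$
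Let $R_P(w,t)$ be the clean risk of predicting by the sign of $w^\top x-t$, with ties broken by a fair coin.

**Theorem 3.3.** *Suppose $k\alpha<1$. For every $P$, with probability at least $1-d/n$,*
$$\sup_{w,t}|\hat R(w,t)-R_P(w,t)|\le C\Big(\frac dn\Big)^{1/k}\log^{3/2}\Big(\frac{en}{d}\Big).$$

**Remark 3.1.** In practice the sources are often drawn with replacement from a dataset of size $N$. Both theorems then apply to its empirical distribution. Passing to the population adds the usual $O(\sqrt{d/N})$ in expectation.

Without asking for a uniform rate, we can go beyond linear classifiers.

**Corollary 3.1.** *For every $d$, $k$ and $\alpha$, there is a rule using only mixed examples whose clean risk converges in probability to the Bayes risk, for every $P$.*

### 3.3 Mixup and loss of information

**Theorem 3.4.**

1. *For $d\ge2$, $\mathcal R_n(\mathcal H_d)\ge c(d/n)^{1/k}$. This holds for every weight distribution whose $k$ coordinates are almost surely positive, even if $P$ is known to be linearly separable.*
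2. *Suppose $k\alpha>1$. Set $\beta=\min\{\alpha,1/(k-1)\}$ and $\rho=(k\beta-1)/(1+\beta)>0$. Then for every $d\ge1$,*
$$\mathcal R_n(\mathcal H_d)\ge c\,n^{-1/(k+\rho)}.$$

By Theorems 3.2 and 3.4, the sample complexity for excess risk $\varepsilon$ is $d/\varepsilon^k$, up to logarithmic factors, if and only if $k\alpha\le1$. No other law of positive weights improves this rate by more than logarithmic factors.

The next result shows that both the weights and the hypothesis class matter.

**Theorem 3.5.**

1. *If $k=2$ and the weights are fixed at $(1/2,1/2)$, then $\mathcal R_n(\mathcal H_1)\ge c_0$ for all $n$, where $c_0>0$ is an absolute constant.*
2. *Let $\mathcal Q$ consist of the indicators of the four open quadrants of $\mathbb R^2$. For every $k\ge2$ and every weight distribution with almost surely positive coordinates, $\mathcal R_n(\mathcal Q)\ge1/4$ for all $n$.*

**Remark 3.2.** Learnability from mixed examples is therefore not governed by VC dimension. Halfspaces in any dimension are learnable, while a class of four functions in the plane is not.

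## 4 Conclusion and Future Work

Mixed examples with symmetric Dirichlet weights suffice to find a nearly optimal linear classifier for any clean distribution. For pairwise Mixup with $\alpha\le1/2$ they are worth as much as clean examples, up to logarithmic factors. In that range, the failures of Mixup training on linear classifiers can be removed by correcting the objective.

Three questions remain. The first is the exact rate for $k\alpha>1$, including whether it is polynomial for $k\alpha>2$. The second concerns asymmetric Beta weights, for which (1) becomes a product of two different transforms. The third is computational. We give no efficient method for minimizing $\hat R$, and it would be useful to have one for convex surrogate losses.

# Appendix

## A Technical Proofs

### A.1 Proof of Lemma 3.1

Write $(a)_r$ for the rising factorial. For complex numbers with $|z_j|<1$, Taylor's series gives
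$$\mathbb E\Big(1-\sum_j\lambda_jz_j\Big)^{-k\alpha}=\sum_{r\ge0}\frac{(k\alpha)_r}{r!}\,\mathbb E\Big(\sum_j\lambda_jz_j\Big)^r.$$
Given $\lambda$, draw indices $B_1,\dots,B_r$ independently from $\lambda$. The last expectation equals $\mathbb E\prod_{\ell}z_{B_\ell}$.

Now exchange the order of the draws. By conjugacy, observing an index raises the corresponding Dirichlet parameter by one. Hence a sequence of indices with counts $r_1,\dots,r_k$ has probability $\prod_j(\alpha)_{r_j}/(k\alpha)_r$. There are $r!/\prod_jr_j!$ such sequences, so the series equals
$$\prod_j\sum_{r_j\ge0}\frac{(\alpha)_{r_j}}{r_j!}z_j^{r_j}=\prod_j(1-z_j)^{-\alpha}.$$
Take $z_j=-\mathrm i\tau x_j$. The resulting identity $\mathbb E K_{k\alpha}(\tau\sum_j\lambda_jx_j)=\prod_jK_\alpha(\tau x_j)$ holds for small $\tau$. Both sides are real-analytic in $\tau$, so it holds for all real $\tau$. Integrating against $\mu^{\otimes k}$ proves (1).

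For (2), use $K_\alpha(\xi)=\mathbb E e^{-\mathrm i\xi G}$ with $G\sim\mathrm{Gamma}(\alpha,1)$. The integrals $\int_0^T\sin(\tau xG)\,d\tau/\tau$ are uniformly bounded and converge to $\frac\pi2\operatorname{sgn}x$. Therefore
$$\int_0^\infty\operatorname{Im}K_\alpha(\tau x)\frac{d\tau}\tau=-\frac\pi2\operatorname{sgn}x.$$
The integral of the absolute value is finite and is the same for all $x\neq0$. Fubini's theorem and the substitution $\tau=e^{-u}$ give (2). ∎

### A.2 Proof of Theorem 3.1

**Reduction.** Taking $I=\mathbb R$ gives $|\mu_1(\mathbb R)^{k/2}-\mu_2(\mathbb R)^{k/2}|\le\delta$. Since $k\ge2$, the masses differ by at most $\delta^{2/k}$.

If $t$ is not an atom of $\mu_j$, then $2\mu_j((t,\infty))=\mu_j(\mathbb R)+\int\operatorname{sgn}(x-t)\,d\mu_j$. All other half-lines follow by complements and monotone limits. Because $M$ commutes with translations, we may take $t=0$. By (2), it suffices to bound
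$$J=\Big|\int_{\mathbb R}\operatorname{Im}(s_1-s_2)\,du\Big|,\qquad s_j=S_\alpha[\mu_j].$$

**An envelope.** Let $A_\gamma(\xi)=(1+|\xi|)^{-\gamma}$. With $\xi=xe^{-u}$,
$$\partial_uA_\gamma=\gamma|\xi|(1+|\xi|)^{-\gamma-1},\qquad \partial_uK_\gamma=\mathrm i\gamma\xi(1+\mathrm i\xi)^{-\gamma-1}.$$
Also $A_\gamma\le|K_\gamma|\le2^{\gamma/2}A_\gamma$. The difference $|K_\gamma-A_\gamma|$ is $O(|\xi|)$ for $|\xi|\le1$ and $O(|\xi|^{-\gamma})$ otherwise.

Define $a_j(u)=\int A_\alpha(xe^{-u})\,d\mu_j$ and $a=a_1+a_2$. Then $a$ is nondecreasing and at most $2$. Integrating the kernel bounds gives
$$|s_j|\le Ca_j,\qquad |s_j'|+|\operatorname{Im}s_j|\le Ca_j',\qquad a(u+\log r)\le\max\{1,r\}^\alpha a(u),\tag{3}$$
$$|s_j-a_j|\le Ca_j',\qquad |a''|\le Ca'.\tag{4}$$
If $\alpha<1$, the values of $K_\alpha$ lie in a convex sector of half-angle $\pi\alpha/2<\pi/2$. In that case we also have
$$|\arg s_j|\le\pi\alpha/2,\qquad |s_j|\ge ca_j.\tag{5}$$

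**Step 1: the mixed mass near the origin.** Put $\nu_j=M\mu_j$, $V(r)=(\nu_1+\nu_2)([-r,r])$ and $\kappa=\min\{k,1/\alpha\}$. We claim that
$$V(e^u)\le Ca(u)^\kappa.\tag{6}$$

If $k\alpha\le1$, then $\operatorname{Re}K_{k\alpha}\ge\frac12\mathbf 1_{[-1,1]}$. By (1),
$$\nu_j([-e^u,e^u])\le2\operatorname{Re}\big(s_j(u)^k\big)\le Ca_j(u)^k.$$

If $k\alpha>1$, the Dirichlet density with parameter $\alpha$ is at most $C$ times the one with parameter $1/k$. The previous case and Hölder's inequality give
$$\nu_j([-e^u,e^u])\le C\Big(\int A_\alpha(xe^{-u})^{1/(k\alpha)}d\mu_j\Big)^k\le Ca_j(u)^{1/\alpha}.$$

**Step 2: the error and its running integral.** Let $\nu=\nu_1-\nu_2$, and define
$$\Delta(u)=s_1(u)^k-s_2(u)^k,\qquad\Gamma(u)=\int_{-\infty}^u\operatorname{Im}\Delta(v)\,dv.$$
By (1), these are the integrals against $\nu$ of the respective functions
$$f(x)=K_{k\alpha}(xe^{-u})\qquad\text{and}\qquad f(x)=\operatorname{sgn}(x)\int_{|x|e^{-u}}^\infty\operatorname{Im}K_{k\alpha}(\xi)\frac{d\xi}\xi.$$
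Both functions vanish at infinity and have $|f(0)|\le1$. For $x\ne0$, both satisfy $|f'(x)|\le Ce^{-u}(1+|x|e^{-u})^{-k\alpha-1}$. By Fubini's theorem,
$$\int f\,d\nu=f(0)\nu(\{0\})-\int_0^\infty f'(r)\,\nu((0,r])\,dr+\int_0^\infty f'(-r)\,\nu([-r,0))\,dr.$$
For an interval $I\subseteq[-r,r]$, closeness gives $|\nu(I)|\le\delta\sqrt{2V(r)}$. By (3) and (6), $V(re^u)\le C\max\{1,r\}^{k\alpha}a(u)^\kappa$. Therefore
$$|\Delta(u)|+|\Gamma(u)|\le C\delta\,a(u)^{\kappa/2}\Big(1+\int_0^\infty(1+r)^{-k\alpha/2-1}dr\Big)\le C\delta\,a(u)^{\kappa/2}.\tag{7}$$

**Step 3: summing over scales.** Write $\Delta=(s_1-s_2)D$, where
$$D=\sum_{j=0}^{k-1}s_1^js_2^{k-1-j}=\prod_{\zeta^k=1,\ \zeta\ne1}(s_1-\zeta s_2).$$
By (3), $|D'|+|\operatorname{Im}D|\le Ca^{k-2}a'$.

Let $I$ be a compact interval on which $D\ne0$, and put $g=1/D$. Then $|g'|+|\operatorname{Im}g|\le Ca^{k-2}a'/|D|^2$, and
$$\operatorname{Im}(s_1-s_2)=\Gamma'\operatorname{Re}g+\operatorname{Re}\Delta\,\operatorname{Im}g.$$
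Integrating the first term by parts and applying (7) yields
$$\Big|\int_I\operatorname{Im}(s_1-s_2)\,du\Big|\le C\delta\sup_I\frac{a^{\kappa/2}}{|D|}+C\delta\int_I\frac{a^{\kappa/2+k-2}}{|D|^2}\,a'\,du.\tag{8}$$
This extends to arbitrary intervals by taking limits. The length of $I$ does not appear in the bound.

For any $\varepsilon\in(0,1]$, (3) also gives
$$\int_{\{a<\varepsilon\}}|\operatorname{Im}(s_1-s_2)|\,du\le C\varepsilon.\tag{9}$$

**Step 4: the case $k\alpha\le2$.** We first show $|D|\ge ca^q$ for a suitable $q$.

Suppose $k\alpha<2$, so that $\alpha<1$. By (5), the sectors containing $s_1$ and $\zeta s_2$ are separated by an angle of at least $2\pi/k-\pi\alpha>0$. Hence $|s_1-\zeta s_2|\ge c(|s_1|+|s_2|)\ge ca$, and we take $q=k-1$.

Suppose $k\alpha=2$. Let $\Sigma$ be the open sector $|\arg z|<\pi/k$, and let $\chi(z)$ be the distance from $z$ to its complement. On $\overline\Sigma$, the function $\chi$ is a minimum of two linear functions. Moreover,
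$$\chi(K_\alpha(\xi))=|K_\alpha(\xi)|\sin\big(\alpha(\tfrac\pi2-\arctan|\xi|)\big)\ge cA_\alpha(\xi)^{1+1/\alpha}.$$
Integration and Hölder's inequality give $\chi(s_j)\ge ca_j^{1+k/2}$. The nontrivial rotations $\zeta\overline\Sigma$ do not meet $\Sigma$, so $|s_1-\zeta s_2|\ge\max_j\chi(s_j)$. We take $q=(k-1)(1+k/2)$.

In both cases $q\ge k-1$ and $\kappa/2+k-2-2q=-p/2$. Apply (8) to the interval $\{a\ge\varepsilon\}$, change variables from $u$ to $a$, and add (9):
$$J\le C\varepsilon+C\delta\Big(\varepsilon^{1-p/2}+\int_\varepsilon^2v^{-p/2}dv\Big).$$
Since $p\ge2$, the choice $\varepsilon=\delta^{2/p}$ gives $J\le C\delta^{2/p}\log(e/\delta)$.

**Step 5: arbitrary $\alpha$.** Fix $\varepsilon\in(0,1]$. By (3) and (4),
$$\Big|D-\sum_{j=0}^{k-1}a_1^ja_2^{k-1-j}\Big|\le Ca^{k-2}a',$$
and the sum is at least $(a/2)^{k-1}$. So there is $c_1>0$ such that $a\ge\varepsilon$ and $a'\le c_1\varepsilon$ together imply $|D|\ge c\varepsilon^{k-1}$.

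Call an interval $[\ell,\ell+1]$, $\ell\in\mathbb Z$, *busy* if $a'>c_1\varepsilon$ somewhere on it. Since $|a''|\le Ca'$, the function $a$ increases by at least $c\varepsilon$ across each busy interval. There are therefore at most $C/\varepsilon$ of them. Removing them from $\{a\ge\varepsilon\}$ leaves at most $C/\varepsilon+1$ intervals. By (8), these contribute $O_\varepsilon(\delta)$ to $J$.

Now consider a busy interval that meets $\{a\ge\varepsilon\}$. Within distance $C/\varepsilon$ to its right lies a non-busy unit interval on which $a\ge\varepsilon$. On that interval $|s_1-s_2|=|\Delta/D|=O_\varepsilon(\delta)$.

For complex $u$ with $|\operatorname{Im}u|<1$, the number $1+\mathrm ixe^{-u}$ avoids the negative real axis and has modulus at least $\cos1$. Thus $s_1-s_2$ is analytic on this strip and bounded by $C$. By Montel's theorem and the identity theorem, a sequence of such functions that tends to zero on $[0,1]$ tends to zero uniformly on compact sets. After a translation, it follows that $s_1-s_2$ is $o(1)$ on the busy interval as $\delta\to0$, uniformly over $\mu_1,\mu_2$.

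Together with (9), this gives $J\le C\varepsilon+o(1)$ uniformly. Since $\varepsilon$ is arbitrary, $\omega(\delta)\to0$. ∎

### A.3 Proofs related to learnability

We use the relative deviation inequality of Vapnik and Chervonenkis.

**Lemma A.1** (see Boucheron et al., 2005, Theorem 5.1). *Let $\mathcal E$ be a class of sets with growth function $\Pi$, and let $\hat\nu$ be the empirical measure of $n$ independent draws from $\nu$. With probability at least $1-\theta$, every $E\in\mathcal E$ satisfies*
$$|\nu(E)-\hat\nu(E)|\le2\sqrt{\max\{\nu(E),\hat\nu(E)\}\,\frac{\log\Pi(2n)+\log(8/\theta)}n}.$$

Take $\mathcal E$ to be the sets $\{w^\top\tilde x\in I,\ \tilde y=b\}$, with $I$ an interval and $b\in\{0,1\}$. Sauer's lemma gives $\Pi(2n)\le2(2en/(d+1))^{2(d+1)}$. Hence, with probability at least $1-d/n$,
$$\sup_{E\in\mathcal E}\big|\sqrt{MP(E)}-\sqrt{\hat\nu(E)}\big|\le\delta_n:=C\sqrt{\frac{d\log(en/d)}n}.\tag{10}$$

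Let $\mu^P_{w,b}$ be the sub-probability $I\mapsto P(w^\top x\in I,\ y=b)$. The weights are positive, so $\tilde y=b$ exactly when all $k$ sources have label $b$. Consequently,
$$MP(w^\top\tilde x\in I,\ \tilde y=b)=M\mu^P_{w,b}(I).\tag{11}$$

#### A.3.1 Proof of Theorem 3.2

Choose any distribution $Q$ that satisfies (10) in place of $P$, or an arbitrary one if none does. As is customary, we suppress measurability questions about this choice. Output a halfspace whose $Q$-risk is within $1/n$ of the infimum.

On the event (10), such a $Q$ exists. By (11), $M\mu^P_{w,b}$ and $M\mu^Q_{w,b}$ are then $\delta$-close for all $w,b$, with $\delta=\min\{1,2\delta_n\}$. Theorem 3.1 gives
$$\|P-Q\|_{\mathcal H}\le\omega(\delta).\tag{12}$$
The risks of any halfspace under $P$ and $Q$ thus differ by at most $2\omega(\delta)$. The expected excess risk is at most $4\omega(\delta)+1/n+d/n$, which proves both claims. ∎

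#### A.3.2 Proof of Theorem 3.3

Work on the event (10), and fix $w,t,b$. Let $\nu_1$ and $\nu_2$ be the true and empirical sub-probability laws of $w^\top\tilde x-t$ on $\{\tilde y=b\}$. They are $\delta$-close with $\delta=\min\{1,\delta_n\}$. The measure $\nu_2$ need not be a Mixup law, so we define the functions of Section A.2 directly:
$$m_j=S_{k\alpha}[\nu_j],\qquad v_j(u)=\int A_{k\alpha}(xe^{-u})\,d\nu_j,\qquad s_j=m_j^{1/k},\qquad a_j=v_j^{1/k}.$$
If $\nu_j=0$, all four vanish. Otherwise, since $k\alpha<1$, the kernel bounds give
$$|\arg m_j|\le\pi k\alpha/2,\qquad cv_j\le|m_j|\le Cv_j,\qquad|m_j'|+|\operatorname{Im}m_j|\le Cv_j'.$$
The first two imply (5). Using $|\arg m_j|\le C|\operatorname{Im}m_j|/|m_j|$, the third implies
$$|s_j'|+|\operatorname{Im}s_j|\le Cv_j^{1/k-1}v_j'\le Ca_j'.$$
The other two bounds in (3) follow by taking $k$-th roots of the corresponding bounds for $m_j$ and $v_j$. Also $V(e^u)\le C(v_1+v_2)(u)\le Ca(u)^k$, which is (6).

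By definition, $s_1^k-s_2^k=S_{k\alpha}[\nu_1]-S_{k\alpha}[\nu_2]$. Steps 2 and 3 and the case $k\alpha<2$ of Step 4 use only this identity, (3), (5), (6), and the fact that $a$ is nondecreasing and at most $2$. They give
$$\Big|\int\operatorname{Im}(s_1-s_2)\,du\Big|\le C\delta^{2/k}\log(e/\delta).$$

Let $\mu$ be the clean sub-probability law of $w^\top x-t$ on $\{y=b\}$. Since $|\arg S_\alpha[\mu]|<\pi/k$, equations (1) and (11) show that $s_1=S_\alpha[\mu]$. Finally,
$$R_P(w,t)=\tfrac12-\tfrac12\mathbb E[(2y-1)\operatorname{sgn}(w^\top x-t)].$$
Applying (2) to each class completes the proof. ∎

#### A.3.3 Proof of Corollary 3.1

Write a standard Gaussian vector as $R\Theta$, with $R\ge0$ independent of the uniform direction $\Theta$. Then
$$e^{-\|x\|^2/2}=\mathbb E\,g(\Theta^\top x),\qquad g(t)=\mathbb E\cos(Rt).$$
Up to a constant, $g'$ is the Fourier transform of $r|r|^{d-1}e^{-r^2/2}$. This function and its derivative are square integrable, so $g'$ is integrable by Plancherel and Cauchy–Schwarz. Every isotropic Gaussian bump is therefore a signed mixture of halfspace indicators with finite total weight.

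Enumerate as $\phi_1=0,\phi_2,\dots$ the finite rational combinations of the bumps $e^{-\|x-z\|^2}$, $z\in\mathbb Q^d$. They are dense in $L^2$ of any distribution, because a finite signed measure whose convolution with a Gaussian vanishes is zero.

Let $L_P(\phi)=\mathbb E_P(y-\phi(x))^2$. A product of two bumps is a multiple of a bump. Hence there are finite numbers $W_j$, independent of $P$ and $Q$, such that
$$|L_P(\phi_j)-L_Q(\phi_j)|\le W_j\|P-Q\|_{\mathcal H}.$$

Take $Q$ from the proof of Theorem 3.2. By (12), there is a deterministic positive sequence $\varepsilon_n\to0$ such that $\|P-Q\|_{\mathcal H}\le\varepsilon_n$ with probability tending to one. Let $\hat\phi$ minimize $L_Q$ over the $\phi_j$ with $j\le n$ and $W_j\le\varepsilon_n^{-1/2}$, taking $\hat\phi=0$ if there are none.

Each fixed $\phi_j$ is eventually eligible, and then $L_P(\hat\phi)\le L_P(\phi_j)+2\sqrt{\varepsilon_n}$ on this event. By density, $\|\hat\phi-\mathbb E[y\mid x]\|_{L^2(P)}\to0$ in probability. The risk of $\mathbf 1\{\hat\phi>1/2\}$ exceeds the Bayes risk by at most twice this norm. ∎

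### A.4 Proofs related to loss of information

#### A.4.1 Proof of Theorem 3.4

**Part 1.** Let $q=((d-1)/(2kn))^{1/k}$ and $\eta>0$. Draw $\theta$ uniformly from $\{\pm1\}^{d-1}$, and define $P_\theta$ as follows.

- With probability $1-q$ (background), $y=0$ and $x$ is uniform on the unit ball centered at $-2d\,e_d$.
- With probability $q$ (cluster), $y$ is a fair bit, $j$ is uniform on $\{1,\dots,d-1\}$, and $x=\eta(2y-1)\theta_je_j$.

The halfspace $\sum_{j<d}\theta_jx_j+x_d>0$ has zero risk.

Modify the experiment: whenever a mixed example has a background source, replace the inputs of its cluster sources by zero. Conditionally on the weights, source types and cluster draws, this translates an absolutely continuous law by at most $\eta$. By continuity of translation in $L^1$ and dominated convergence, the total variation distance between the two experiments tends to zero as $\eta\to0$.

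In the modified experiment, $\theta_j$ affects the data only if index $j$ occurs in an example whose sources all come from the cluster. This event is independent of $\theta$ and has probability at most $nq^kk/(d-1)=1/2$. On its complement, $\theta_j$ is independent of the output, so the expected error rate on the points $\pm\eta e_j$ is $1/2$. Letting $\eta\to0$ gives $\mathcal R_n(\mathcal H_d)\ge q/4$.

**Part 2.** It suffices to work on one coordinate axis. Let $q\le1/2$ and $\eta\le1$. Under $P_\pm$, the label is a fair bit and
$$x\mid y\ \sim\ (1-q)\,N(0,1)+q\,N\big(\pm\eta(2y-1),\eta^2\big).$$
The Bayes rules are $\mathbf 1\{\pm x>0\}$, with risk $1/2-cq$. The two distributions differ by a flip of the label, so $R_{P_+}(h)+R_{P_-}(h)=1$ for every $h$. The two excess risks are thus nonnegative and sum to $2cq$. By Le Cam's two-point argument,
$$\mathcal R_n(\mathcal H_d)\ge cq\,\big(1-\mathrm{TV}((MP_+)^{\otimes n},(MP_-)^{\otimes n})\big).\tag{13}$$

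We bound the squared Hellinger distance $H^2$ after also revealing $\lambda$ and the source labels, whose laws agree under $P_+$ and $P_-$. Given these, $\tilde x$ has density $\sum_{T\subseteq\{1,\dots,k\}}q^{|T|}(1-q)^{k-|T|}f_T^\pm$, where
$$f_T^\pm=N(\pm\eta m_T,v_T),\qquad |m_T|\le1,\qquad v_T=\eta^2\sum_{j\in T}\lambda_j^2+\sum_{j\notin T}\lambda_j^2.$$
The functional $H^2$ is subadditive over sums of nonnegative functions, so we may treat groups of terms separately.

First group $T=\emptyset$ with the full set $F=\{1,\dots,k\}$. The density $f_\emptyset$ does not depend on the sign. Since $\|\lambda\|^2\ge1/k$,
$$\int\frac{(f_F^\pm)^2}{f_\emptyset}=\frac1{\eta\sqrt{2-\eta^2}}\exp\Big(\frac{\eta^2m_F^2}{(2-\eta^2)\|\lambda\|^2}\Big)\le\frac C\eta.$$
By $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, this group contributes at most $Cq^{2k}/\eta$.

Next let $|T|=j$ with $1\le j<k$, and set $\Lambda=\sum_{\ell\notin T}\lambda_\ell$. Then $v_T\ge\Lambda^2/k$, so this term contributes at most $Cq^j\min\{1,\eta^2/\Lambda^2\}$. Since $\Lambda\sim\mathrm{Beta}((k-j)\alpha,j\alpha)$, we have $\Pr(\Lambda\le r)\le Cr^{(k-j)\beta}$ for all $r>0$. Because $(k-j)\beta\le1$,
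$$\mathbb E\min\{1,\eta^2/\Lambda^2\}=\int_0^1\Pr(\Lambda\le\eta/\sqrt s)\,ds\le C\eta^{(k-j)\beta}.$$

Choose $\eta=q^{(k+1)/(1+\beta)}$. Then $\eta^\beta=q^{1+\rho}$ and $q^{2k}/\eta=q^{k+\rho}$, so
$$H^2(MP_+,MP_-)\le C\Big(\frac{q^{2k}}\eta+\sum_{j=1}^{k-1}q^j\eta^{(k-j)\beta}\Big)\le Cq^{k+\rho}.$$
Take $q=c\,n^{-1/(k+\rho)}$ with $c$ small. The total variation distance in (13) is then at most $\sqrt{nH^2}\le1/2$, which proves the claim. ∎

#### A.4.2 Proof of Theorem 3.5

In both parts, $P_-$ is $P_+$ with its labels flipped, so the two risks of any classifier sum to one. If the two sample laws are within $\varepsilon$ in total variation, every learner has expected risk at least $(1-\varepsilon)/2$ under one of them.

**Part 1.** We adapt the classical example of equal convolution squares (Feller, 1971). The density $f(x)=(1-\cos x)/(\pi x^2)$ has characteristic function $\psi(\tau)=(1-|\tau|)_+$. Under $P_\pm$, let $y$ be a fair bit and let $x\mid y$ have density $f(x)(1\pm(2y-1)\sin3x)$.

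The Fourier transform $\varphi$ of $f(x)\sin3x$ is supported on $2\le|\tau|\le4$, so $\psi\varphi=0$. Given $\tilde y\in\{0,1\}$, the characteristic function of $2\tilde x$ is therefore $\psi^2+\varphi^2$. Given $\tilde y=1/2$, it is $\psi^2-\varphi^2$. Neither depends on the sign, so the two mixed laws coincide.

The classifier $\mathbf 1\{x>t\}$ has risk $\frac12\mp\int_t^\infty f(x)\sin3x\,dx$ under $P_\pm$. The integral is nonzero for some $t$. Since $\mathcal H_1$ contains both orientations, its absolute value serves as $c_0$.

**Part 2.** Fix a large integer $N$ and a large number $B$. Independently draw a level $L$ uniform on $\{1,\dots,N\}$, fair signs $\sigma,\sigma'$, and $U,U'$ uniform on $[1,2]$. Under $P_\pm$, set
$$x=(\sigma UB^{L},\ \sigma'U'B^{-L}),\qquad y=\mathbf 1\{\sigma\sigma'=\pm1\}.$$
Under either distribution, some quadrant has risk $1/4$.

Except with probability $k^2/N$, the sources of a mixed example have distinct levels. In that case, modify $\tilde x$ by keeping only the term from the highest-level source in its first coordinate, and only the term from the lowest-level source in its second.

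Condition on everything except the two uniform variables in the retained terms. The two coordinates are then independent and uniform on intervals. The modification shifts each interval by at most a fraction $2/(B\min_j\lambda_j)$ of its length.

The two retained terms come from different sources. For any one source, a single sign is independent of the label and uniform, under both $P_+$ and $P_-$. The modified example therefore has the same law in both cases. Writing $M$ for mixing with the given weight distribution,
$$\mathrm{TV}(MP_+,MP_-)\le\frac{k^2}N+2\,\mathbb E\min\Big\{1,\frac4{B\min_j\lambda_j}\Big\}.$$
For fixed $n$, let $N,B\to\infty$. The total variation distance between the two samples tends to zero, and hence $\mathcal R_n(\mathcal Q)\ge\frac12-\frac14=\frac14$. ∎
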